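\documentclass[11pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}

\title{Optimal aggregation of probabilistic forecasts in Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately $M$ probabilistic forecasts of a response in $[0,1]^d$ can be combined from $n$ observations, one per forecast case, when the error is the Wasserstein distance of order $p\geq 1$ to the true conditional distribution. Neither smoothness nor densities are assumed. We obtain the minimax rate for linear pools up to constants whenever $d\neq 4p$, and up to a logarithm when $d=4p$. The rate does not depend on $d$ below this critical dimension, and it has three regimes in $M$ above it. We then prove oracle inequalities valid for every distribution of the data, although no scoring rule ranks forecasts even approximately by their Wasserstein error. For $M>\sqrt n$ and $d\neq4p$, their remainder is the minimax rate, and their leading factor is a constant if $d<2p$ and of order $(\log\log n)^p$ otherwise. The main tool is a representation of the Wasserstein distance of any order by smooth linear tests, valid for arbitrary measures.
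\end{abstract}

\noindent
\textbf{Keywords:} distributional regression, Wasserstein distance, aggregation, oracle inequality, minimax rate of convergence.\\
\textbf{MSC 2020 subject classification: 62G05, 62C20, 49Q22.}

\tableofcontents

\section{Introduction}
A probabilistic forecast assigns a distribution $G_x$ to each value $x$ of the covariates. It is accurate when $G_x$ is close to the conditional distribution $F_x$ of the response. \citet{DMP23} measured this accuracy by the Wasserstein distance $\W_p$. They showed that empirical distributions weighted as in \citet{Stone77} are universally consistent, and they found the minimax rate on H\"older classes for $p=1$ and a scalar response. Rates for multivariate responses have since been obtained by \citet{BCJ24}, \citet{TY25} and \citet{PMK26}, the last of which also treats $p>1$ under two-sided density bounds. All these rates rely on the smoothness of $x\mapsto F_x$.

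In practice, weights are chosen from data. A forecaster has several predictive distributions at hand, such as ensemble members, trees of a forest or local averages with different bandwidths, and looks for their best mixture, called a linear pool \citep{GR13}. For point forecasts and squared error, this is the convex aggregation problem of \citet{JN00}, whose optimal rate was found by \citet{Tsy03}. For probabilistic forecasts, guarantees are available in terms of the continuous ranked probability score \citep{BZ21,DZ24}. Aggregation with a Wasserstein loss has been studied when the outcome is itself a distribution \citep{KVB19}, or when a sample from the target distribution is available \citep{APY25}.

In distributional regression, only one draw from $F_{X_i}$ is seen, so the loss $\W_p(G_{X_i},F_{X_i})$ is never observed. A scoring rule cannot stand in for it, as Proposition~\ref{prop:score} shows. A second difficulty appears when $p>1$. The distance is no longer given by a norm, and its usual comparisons with norms are two-sided only under bounds on the densities \citep{Peyre18,NWB22}.

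This paper gives the optimal rate of convex aggregation in Wasserstein distance for every order $p$ and every dimension $d$, with a logarithmic gap only when $d=4p$. The dimension of the response has no effect on the rate up to $d=4p$, which is twice the critical dimension of the empirical measure \citep{FG15}. We also show that the weights can be learned when all the pools are wrong, with an approximation error measured by $\W_p$ itself. To our knowledge, these are the first results of either kind.

Several ingredients are classical. Our estimators use the minimum distance principle of \citet{Yat85}, see also \citet{DL01}. We sparsify weights by Maurey's argument \citep{Pis81}, as is usual in convex aggregation, and our lower bound adapts the sparse packings of \citet{Tsy03}. The new ingredients are a linearization of $\W_p$ that needs no density, and a decomposition of the resulting tests by scale which remains stable under Wasserstein perturbations.

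Section~\ref{sec:background} sets up the problem. Section~\ref{sec:main} states the minimax rate (Theorem~\ref{thm:minimax}), the oracle inequalities (Theorem~\ref{thm:oracle}), the linearization (Theorem~\ref{thm:linear}) and two applications. The proofs are in Section~\ref{sec:proofs}.

\section{Background}\label{sec:background}
\subsection{Aggregation of probabilistic forecasts}
Let $\Y=[0,1]^d$ with the Euclidean norm $|\cdot|$, and fix $1\leq p<\infty$. The letters $c,C$ denote positive constants that depend only on $p$ and $d$ and may change from line to line. We write $a\asymp b$ if $cb\leq a\leq Cb$, and $\mu u$ for the integral of $u$ with respect to $\mu$.

The data $(X_i,Y_i)$, $1\leq i\leq n$, are independent copies of $(X,Y)\sim P$ on $\bbR^k\times\Y$, and $F_x$ is the distribution of $Y$ given $X=x$. A \emph{forecast} is a Markov kernel $G:x\mapsto G_x$ from $\bbR^k$ to $\Y$. We set
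\[
R(G,G')=\int \W_p^p(G_x,G'_x)\,P_X(\mathrm{d}x),\qquad R(G)=R(G,F),
\]
so that $R(\cdot,\cdot)^{1/p}$ satisfies the triangle inequality. Given forecasts $G^1,\ldots,G^M$, the \emph{linear pools} are
\[
G^\lambda_x=\sum_{l=1}^M\lambda_lG^l_x,\qquad \lambda\in\Lambda=\Big\{\lambda\in[0,1]^M:\sum_l\lambda_l=1\Big\}.
\]
For an ensemble of point forecasts, each $G^l_x$ is a Dirac mass and $G^\lambda_x$ is a weighted empirical distribution. We denote by $\Lambda^{(m)}$ the set of weights in $\Lambda$ whose coordinates are multiples of $1/m$. Then $\log|\Lambda^{(m)}|\leq h(m)$, where
\begin{equation}\label{eq:count}
h(m)=\log\binom{M+m}{m}\leq\min\Big\{m\log\frac{e(M+m)}{m},\ M\log\frac{e(M+m)}{M}\Big\}.
\end{equation}

We use three standard facts. The first two can be found in \citet[Chapters 2--4]{DL01}. The third is Birg\'e's lemma \citep[Corollary~2.18]{Mas07}.
\begin{itemize}
\item[(F1)] Consider $N$ averages, each of $n$ independent centered variables bounded by $a$. The expectation of their largest absolute value is at most $a\sqrt{2\log(2N)/n}$.
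\item[(F2)] The positivity sets of a vector space of functions of dimension $M$ have VC dimension at most $M$. Over a countable family of such sets, the expected uniform deviation of the empirical measure is at most $C\sqrt{M/n}$.
\item[(F3)] If $N\geq2$ distributions have pairwise Kullback--Leibler divergences at most $\frac12\log N$, then every test between them has a maximal error probability of at least $1/(2e+1)$.
\end{itemize}

\subsection{Wasserstein distance}
For probability measures $\nu,\nu'$ on $\Y$, $\W_p^p(\nu,\nu')$ is the minimum of $\int|y-z|^p\,\pi(\mathrm{d}y\,\mathrm{d}z)$ over the couplings $\pi$ of $\nu$ and $\nu'$. It is convex in $\nu$ and at most $d^{p/2}$. Let $\pi$ be an optimal coupling. By Kantorovich duality \citep[Theorem~5.10]{Vil09}, there is a continuous function $f$ such that $f^*(y)=\min_z\{f(z)+|y-z|^p\}$ satisfies
\begin{equation}\label{eq:dual}
f^*(y)=f(z)+|y-z|^p\quad\mbox{for all $(y,z)\in\operatorname{supp}\pi$}.
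\end{equation}
In particular, $\nu f^*-\nu'f=\W_p^p(\nu,\nu')$.

Let $\mathcal Q_j$ be the partition of $\Y$ into $2^{jd}$ dyadic cubes, and let $Q_j(y)$ be the cube containing $y$. For every $\bar j\geq0$, \citet[Proposition~1]{WB19} gives
\begin{equation}\label{eq:dyadic}
\W_p^p(\nu,\nu')\leq C2^{-\bar jp}+C\sum_{j=0}^{\bar j}2^{-jp}\sum_{Q\in\mathcal Q_j}|\nu(Q)-\nu'(Q)|.
\end{equation}

\section{Main results}\label{sec:main}
Throughout, $n\geq16$ and $4\leq M\leq e^{n-1}$.

\subsection{Rates of convergence}
Suppose first that the conditional distribution is one of the pools. The minimax risk, for the least favorable family of forecasts, is
\[
\mathfrak R_{n,M}=\sup_{G^1,\ldots,G^M}\ \inf_{\hat G}\ \sup_{P\,:\,F\in\{G^\lambda,\ \lambda\in\Lambda\}}\bbE[R(\hat G)].
\]
The infimum runs over all estimators, whether or not they are pools. Define
\[
\psi_{n,M}=\begin{cases}
(M/n)^{1/2}&\mbox{if $M\leq\sqrt n$},\\[2pt]
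\big(\log(eM/\sqrt n)/n\big)^{1/4}&\mbox{if $M>\sqrt n$ and $d\leq4p$},\\[2pt]
(M/n)^{1/2}\,(n/M^2)^{p/d}&\mbox{if $\sqrt n<M\leq n$ and $d>4p$},\\[2pt]
\big(\log(eM/n)/n\big)^{p/d}&\mbox{if $M>n$ and $d>4p$}.
\end{cases}
\]

\begin{theorem}\label{thm:minimax}
If $d\neq4p$, then
\[
\mathfrak R_{n,M}\asymp\psi_{n,M}.
\]
If $d=4p$, then $c\,\psi_{n,M}\leq\mathfrak R_{n,M}\leq C\psi_{n,M}\log n$. The lower bounds already hold for an ensemble of point forecasts and a uniform covariate.
\end{theorem}

For $d<4p$, the rate is the square root of the rate of \citet{Tsy03}, and it does not depend on $d$. With $p=2$, pooling forecasts of seven variables is thus no harder, up to constants, than pooling forecasts of a binary event. For $d>4p$, the rate changes twice, at $M=\sqrt n$ and at $M=n$.

The critical dimension can be understood informally as follows. Up to logarithms, the probabilities of the cubes of $\mathcal Q_j$ can be learned from a large family with total error $(2^{jd}/n)^{1/4}$. An error at this scale costs $2^{-jp}$. Coarse scales therefore dominate when $d<4p$, and fine scales when $d>4p$.

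For large families, the optimal rate is reached in one pass over the data. Assume $\log M\leq n/4$ and put $\zeta=\sqrt{\log M/n}$. Let $\bar j$ be the largest integer with $2^{\bar jd}\leq\zeta^{-2}$, and let $\omega_0,\ldots,\omega_{\bar j}$ be proportional to $2^{j(d/4-p)}$ with sum one. Start from uniform weights $\lambda_1$. At step $i$, write $G=G^{\lambda_i}_{X_i}$ and set
\begin{equation}\label{eq:algo}
\begin{gathered}
\phi_{j,l}(y)=\frac{G^l_{X_i}(Q_j(y))}{\sqrt{G(Q_j(y))+16\zeta^2}},\qquad
\gamma_{i,l}=\sum_{j=0}^{\bar j}\omega_j\big(\phi_{j,l}(Y_i)-G\phi_{j,l}\big),\\
\lambda_{i+1,l}\propto\lambda_{i,l}(1+\zeta\gamma_{i,l}).
\end{gathered}
\end{equation}
This is the Prod update of \citet{CMS07}, which \citet{OLL17} used for mixtures under the logarithmic loss. The gains $\gamma_{i,l}$ are designed here for $\W_p$. For point forecasts, a step takes $O(M\log n)$ operations.

\begin{proposition}\label{prop:algo}
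Let $\bar\lambda=n^{-1}\sum_{i=1}^n\lambda_i$. If $F$ is a pool and $d\neq4p$, then
\[
\bbE[R(G^{\bar\lambda})]\leq C\Big(\frac{\log M}{n}\Big)^{p/\max(d,4p)}.
\]
\end{proposition}

For fixed $\eta>0$, this matches Theorem~\ref{thm:minimax} when $d<4p$ and $M\geq n^{1/2+\eta}$, and when $d>4p$ and $M\geq n^{1+\eta}$.

\subsection{Oracle inequalities}
We now make no assumption on $P$ and ask for weights that are nearly as good as the best ones. Forecasts are usually compared through their average scores. Such a comparison gives no guarantee in Wasserstein distance.

\begin{proposition}\label{prop:score}
Let $S(\nu,y)$ be any real-valued scoring rule, proper or not, and let $A>0$. There are a distribution $P$ and two forecasts such that
\[
\bbE[S(G^1_X,Y)]\leq\bbE[S(G^2_X,Y)]\quad\mbox{and}\quad R(G^1)>A\,R(G^2).
\]
\end{proposition}

Aggregation is nevertheless possible.

\begin{theorem}\label{thm:oracle}
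Let $G^1,\ldots,G^M$ be arbitrary forecasts. In each of the following cases, there is an estimator $\hat\lambda\in\Lambda$ such that, for every distribution $P$,
\begin{equation}\label{eq:oracle}
\bbE[R(G^{\hat\lambda})]\leq A\min_{\lambda\in\Lambda}R(G^\lambda)+B.
\end{equation}
\begin{itemize}
\item[i)] If $M>\sqrt n$ and $d<2p$: $A=C$ and $B=C\psi_{n,M}$.
\item[ii)] If $M>\sqrt n$ and $d\neq4p$: $A=C(\log\log n)^p$ and $B=C\psi_{n,M}$.
\item[iii)] For all $M$, $d$ and $0<\eta\leq1$: $A=C\eta^{-p}$ and $B=C\eta^{-1}n^\eta\psi_{n,M}$.
\item[iv)] For all $M$ and $d$: $A=C$ and $B=C\sqrt{M\log n/n}$.
\end{itemize}
\end{theorem}

By Theorem~\ref{thm:minimax}, no value of $A$ allows a remainder smaller than $c\,\psi_{n,M}$ for all families of forecasts.

\begin{remark}
In contrast with squared error, $A=1$ is impossible with a vanishing remainder. Let $X$ be uniform on $[0,1]^k$, let $e_1=(1,0,\ldots,0)$, and let the family contain $\delta_0$ and $\delta_{e_1}$. In a first model, $Y$ is independent of $X$ with distribution $\nu=\frac34\delta_0+\frac14\delta_{e_1}$. In a second model, $Y$ is constant on each of $n^3$ equal slabs, and these constants are drawn independently from $\nu$. With probability $1-O(1/n)$, the points $X,X_1,\ldots,X_n$ lie in different slabs. The sample then has the same distribution in both models and carries no information on the constant at $X$. An estimator whose risk vanishes in the first model therefore has an average risk tending to $3/8$ in the second, where $\delta_0$ has average risk $1/4$.
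\end{remark}

The bound \eqref{eq:dyadic} is not suited to Theorem~\ref{thm:oracle}. A shift of size $\beta$ costs $\beta^p$ in $\W_p^p$, but it can change the probability of a cube by $\beta$ or more. We need tests which detect a Wasserstein discrepancy, are insensitive to smaller ones, and form a small class. They are provided by the next result.

For $j\geq0$ and $z\in2^{-j}\mathbb Z^d\cap\Y$, let $\chi_{j,z}(y)=\prod_{i=1}^d(1-2^j|y_i-z_i|)_+$. For each $j$, these functions sum to one on $\Y$. Define
\[
\mathcal B=\Big\{\sum_{j\geq0}2^{-jp}\sum_za_{j,z}\chi_{j,z}\ :\ |a_{j,z}|\leq1\Big\}.
\]

\begin{definition}
A pair $(u,g)$ is \emph{admissible} if $u\in\mathcal B$, $g:\Y\to[0,2\sqrt d]$ is $1$-Lipschitz, and
\begin{equation}\label{eq:control}
|u(y)-u(y')|\leq\big(g(y)+|y-y'|\big)^{p-1}|y-y'|\quad\mbox{for all $y,y'\in\Y$}.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:linear}
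Let $\nu,\nu'$ be probability measures on $\Y$ and $W=\W_p(\nu,\nu')$.
\begin{itemize}
\item[a)] Every admissible pair satisfies $|\nu u-\nu'u|\leq(\|g\|_{\mathrm L^p(\nu)}+W)^{p-1}W$.
\item[b)] Some admissible pair satisfies $\|g\|_{\mathrm L^p(\nu)}\leq W$ and $\nu u-\nu'u\geq cW^p$.
\item[c)] For each $j\geq0$, the class $\mathcal B$ can be partitioned into at most $\exp(C2^{jd})$ sets of diameter at most $C2^{-jp}$ in the uniform norm.
\end{itemize}
\end{theorem}

\begin{remark}
We do not know whether the factor $(\log\log n)^p$ in ii) is needed, nor the exact logarithmic factors in iv) and at $d=4p$. The estimators of Theorem~\ref{thm:oracle} use very many tests, and we do not claim that they can be computed efficiently. Unbounded responses are not treated.
\end{remark}

\subsection{Applications}
The same construction selects a single forecast with a smaller remainder.

\begin{proposition}\label{prop:select}
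There is an estimator $\hat l\in\{1,\ldots,M\}$ such that, for every $P$,
\[
\bbE[R(G^{\hat l})]\leq C\min_lR(G^l)+C\sqrt{\log M/n}.
\]
\end{proposition}

\begin{example} (tuning of local weights). Use half of the sample to build $M$ weighted empirical distributions, with any bandwidths, numbers of neighbors or forests. Apply Proposition~\ref{prop:select} to the other half. For all $p$, $d$ and $P$, the expected risk is at most a constant times that of the best candidate, plus $C\sqrt{\log M/n}$.

For instance, let $p=d=1$ and $X\in[0,1]^k$. Suppose that $F_x$ depends on $s$ unknown coordinates and is $\W_1$-H\"older with unknown exponent $H\leq1$. Take as candidates the uniform kernel estimators on all sets of $s$ coordinates, with bandwidths $2^{-i}$, $0\leq i\leq\log_2n$. Corollary~1 of \citet{DMP23} then gives a risk of order
\[
n^{-H/(2H+s)}+\sqrt{(s\log k+\log\log n)/n},
\]
with a constant that does not depend on $k$. Their minimax rate is thus attained without knowing $H$ or the relevant coordinates.
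\end{example}

\begin{example} (perturbed parameter ensembles). Suppose that $Y=f_\Theta(X)$ for a known family $(f_\theta)$ with $|f_\theta(x)-f_{\theta'}(x)|\leq\|\theta-\theta'\|_\infty$. The parameter $\Theta$ is unobserved, independent of $X$, and has an arbitrary distribution on $[0,1]^D$. Use the point forecasts $f_\theta$ for $\theta$ in a regular grid of $M=n^D$ points. The best pool has risk at most $n^{-p}$. For $d\neq4p$, Theorem~\ref{thm:oracle}~ii) yields
\[
\bbE[R(G^{\hat\lambda})]\leq C\Big(\frac{D\log n}{n}\Big)^{p/\max(d,4p)}.
\]
The exponent depends neither on $k$ nor on $D$, although the distribution of $\Theta$ is unrestricted and need not be identifiable.
\end{example}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:linear}}
\begin{proof}[Proof of a) and c)]
For a), integrate \eqref{eq:control} against an optimal coupling and apply the H\"older and Minkowski inequalities.

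For c), fix one expansion of each element of $\mathcal B$. Put two functions in the same class if their integers $\lfloor2^{(p+1)(j-i)}a_{i,z}\rfloor$ agree for all $i<j$ and all $z$. They then differ by at most
\[
\sum_{i<j}2^{-ip}2^{-(p+1)(j-i)}+2\sum_{i\geq j}2^{-ip}\leq C2^{-jp}.
\]
The logarithm of the number of classes is at most $C\sum_{i<j}2^{id}(j-i)\leq C2^{jd}$.
\end{proof}

\begin{proof}[Proof of b)]
We first regularize a Kantorovich potential, using the known principle that optimal transport is more regular at intermediate times \citep[Chapter~8]{Vil09}. We then truncate its multiscale expansion at a resolution that depends on the location. We use the convention $0^0=1$.

\medskip
Step 1). Take $\pi$ and $f$ as in \eqref{eq:dual}, and define
\[
U(y')=\min_{z\in\Y}\{f(z)+2^p|y'-z|^p\},\qquad g(y')=\min_{(y,z)\in\operatorname{supp}\pi}\{|y-z|+|y-y'|\}.
\]
Since $f^*\leq U\leq f$, we have $\nu U-\nu'U\geq W^p$. The function $g$ is $1$-Lipschitz and at most $2\sqrt d$. It satisfies $g(y)\leq|y-z|$ on $\operatorname{supp}\pi$, so that $\|g\|_{\mathrm L^p(\nu)}\leq W$.

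Let $z'$ attain the minimum in $U(y')$, and let $(y,z)\in\operatorname{supp}\pi$. Then
\begin{align*}
f(z')+2^p|y'-z'|^p&\leq f(z)+2^p|y'-z|^p,\\
f(z)+|y-z|^p&\leq f(z')+|y-z'|^p.
\end{align*}
Adding these inequalities and taking $p$-th roots gives
\[
2|y'-z'|\leq2|y'-z|+|y-z'|\leq2|y-z|+3|y-y'|+|y'-z'|.
\]
Hence $|y'-z'|\leq3g(y')$. For any $y''$, it follows that
\[
U(y'')-U(y')\leq2^p\big(|y''-z'|^p-|y'-z'|^p\big)\leq C\big(g(y')+|y'-y''|\big)^{p-1}|y'-y''|.
\]
Exchanging $y'$ and $y''$ and using that $g$ is Lipschitz, we see that $U/C$ satisfies \eqref{eq:control}. We subtract a constant so that $U(0)=0$.

\medskip
Step 2). Let $I_jU=\sum_zU(z)\chi_{j,z}$ be the multilinear interpolant at level $j$, and let $I_{-1}U=0$. The interpolation spaces are nested, so
\[
I_jU-I_{j-1}U=\sum_zb_{j,z}\chi_{j,z},\qquad b_{j,z}=(U-I_{j-1}U)(z).
\]
Step 1) gives
\begin{equation}\label{eq:interp}
|U-I_jU|(y)\leq C(g(y)+2^{-j})^{p-1}2^{-j},\qquad|b_{j,z}|\leq C(g(z)+2^{-j})^{p-1}2^{-j}.
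\end{equation}
It also shows that $I_jU$ is $C(g(y)+2^{-j})^{p-1}$-Lipschitz near $y$. For a constant $\kappa\geq4\sqrt d$ to be chosen, set
\[
V=\sum_{j\geq0}\ \sum_{z\,:\,g(z)\leq\kappa2^{-j}}b_{j,z}\chi_{j,z}.
\]
By \eqref{eq:interp}, $V\in C\kappa^{p-1}\mathcal B$. We claim that, for all $y$ and with $C$ independent of $\kappa$,
\begin{equation}\label{eq:claim}
|V-U|(y)\leq\frac{Cg(y)^p}{\kappa},\qquad\limsup_{y'\to y}\frac{|V(y')-V(y)|}{|y'-y|}\leq Cg(y)^{p-1}.
\end{equation}
Note that $|g-g(z)|\leq\kappa2^{-i}/4$ on the support of $\chi_{i,z}$.

Suppose $g(y)>0$, and let $j\geq0$ be the largest integer with $g(y)\leq\frac34\kappa2^{-j}$. Every term of level $i\leq j$ whose support contains $y$ is kept in $V$. The kept terms of level $i\geq j+2$ are supported in $\{g\leq\frac5{16}\kappa2^{-j}\}$, whereas $g(y)>\frac38\kappa2^{-j}$. In a neighborhood of $y$, the function $V$ is therefore $I_jU$ plus at most $3^d$ terms of level $j+1$. Since $2^{-j}\leq3g(y)/\kappa\leq g(y)$, both parts of \eqref{eq:claim} follow from the bounds above.

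Suppose $g(y)=0$. All the terms that do not vanish at $y$ are kept, so $V(y)=U(y)$. This completes the first part of \eqref{eq:claim}. Applying it at $y'$, where $g(y')\leq|y-y'|$, gives $|V(y')-V(y)|\leq C|y-y'|^p$. This proves the second part.

Along the segment from $y$ to $y'$, we have $g\leq g(y)+|y-y'|$. The slope bound in \eqref{eq:claim} holds at every point of the segment, so $V/C$ satisfies \eqref{eq:control}. Moreover $\|g\|_{\mathrm L^p(\nu')}\leq2W$, whence
\[
\nu V-\nu'V\geq W^p-CW^p/\kappa\geq W^p/2
\]
for $\kappa$ large enough. A small constant multiple of $V$ is the required function $u$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle} and Proposition~\ref{prop:select}}
We group the scales into $J$ blocks. Fix integers $0=j_0<j_1<\cdots<j_J$ and $m_1,\ldots,m_J\geq1$. Put
\[
\epsilon=2^{-j_Jp},\qquad a_b=2^{-j_{b-1}p},\qquad w_b=\sum_{j_{b-1}<j\leq j_b}2^{j(d/2-p)},
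\]
and
\begin{equation}\label{eq:rem}
\Delta_n=\epsilon+\sum_{b=1}^J\Big(\frac{w_b}{\sqrt{m_b}}+a_b\sqrt{\frac{h(m_b)}n}\Big).
\end{equation}
The first lemma gives tests $v$ and tolerances $e$ for each block, relative to a pilot measure $\mu$.

\begin{lemma}\label{lem:tests}
Let $K\geq J$. For each probability measure $\mu$ on $\Y$, there are finite sets $\mathcal V_1(\mu),\ldots,\mathcal V_J(\mu)$ of pairs $(v,e)$, depending measurably on $\mu$. The elements of $\mathcal V_b(\mu)$ satisfy $\|v\|_\infty\leq Ca_b$ and $0\leq e\leq Ca_b$, and the following holds for all probability measures $\nu,\nu'$.
\begin{itemize}
\item[a)] For every $(v,e)\in\mathcal V_b(\mu)$,
\[
|\nu v-\nu'v|\leq e+K^{-1}\W_p^p(\mu,\nu)+CK^{p-1}\W_p^p(\nu,\nu').
\]
\item[b)] We have
\[
c\,\W_p^p(\nu,\nu')\leq\sum_{b=1}^J\max_{\mathcal V_b(\mu)}(\nu v-\nu'v-2e)+\frac{2^pJ}K\big(\W_p^p(\nu,\nu')+\W_p^p(\mu,\nu)\big)+C\epsilon.
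\]
\item[c)] If $\bar\nu$ is the average of $m$ independent random probability measures with mean $\nu$, then $\bbE\max_{\mathcal V_b(\mu)}|\bar\nu v-\nu v|\leq Cw_b/\sqrt m$.
\end{itemize}
\end{lemma}

\begin{proof}
The admissible pairs form a totally bounded set. Choose a finite ordered set $\mathcal A$ of admissible pairs such that, for every admissible $(u,g)$, some $(u',g')\in\mathcal A$ satisfies $\|u-u'\|_\infty\leq\epsilon$ and $\|g^p-g'^p\|_\infty\leq\epsilon$. For each $j\geq1$, partition $\mathcal A$ according to the first component, using Theorem~\ref{thm:linear}~c).

For $(u,g)\in\mathcal A$ and $j\geq1$, let $(u_j,g_j)$ be the first element of its class at level $j$ whose second component has the smallest $\mathrm L^p(\mu)$ norm. Let $(u_0,g_0)=(0,0)$. For all $j\geq0$, the pair $(u_j,g_j)$ is admissible and
\[
\|u-u_j\|_\infty\leq C2^{-jp},\qquad\mu(g_j^p)\leq\mu(g^p).
\]
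Define $\mathcal V_b(\mu)$ as the set of the pairs
\[
v_b=u_{j_b}-u_{j_{b-1}},\qquad e_b=\min\{2\|v_b\|_\infty,\ \mu(g^p)/K\},
\]
as $(u,g)$ runs over $\mathcal A$. Only finitely many comparisons of integrals are involved, which gives measurability.

Write $W=\W_p(\nu,\nu')$. Since $g_j$ is $1$-Lipschitz, $\|g_j\|_{\mathrm L^p(\nu)}\leq\|g\|_{\mathrm L^p(\mu)}+\W_p(\mu,\nu)$. Theorem~\ref{thm:linear}~a) and Young's inequality give
\begin{align*}
|\nu v_b-\nu'v_b|&\leq2\big(\|g\|_{\mathrm L^p(\mu)}+\W_p(\mu,\nu)+W\big)^{p-1}W\\
&\leq K^{-1}\big(\mu(g^p)+\W_p^p(\mu,\nu)\big)+CK^{p-1}W^p.
\end{align*}
The left-hand side is also at most $2\|v_b\|_\infty$, and a) follows.

By Theorem~\ref{thm:linear}~b), some $(u,g)\in\mathcal A$ satisfies
\[
\nu u-\nu'u\geq cW^p-2\epsilon,\qquad\mu(g^p)\leq2^{p-1}\big(W^p+\W_p^p(\mu,\nu)\big)+\epsilon.
\]
Since $\|u-\sum_bv_b\|_\infty\leq C\epsilon$ and $\sum_be_b\leq J\mu(g^p)/K$, we obtain b).

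Finally, $v_b$ is the sum of the increments $u_j-u_{j-1}$ over $j_{b-1}<j\leq j_b$. As $(u,g)$ varies, the $j$-th increment runs over at most $\exp(C2^{jd})$ functions, each bounded by $C2^{-jp}$. Applying (F1) to each increment proves c).
\end{proof}

\begin{lemma}\label{lem:oracle}
There is an estimator $\hat\lambda\in\Lambda$ such that, for every $P$,
\[
\bbE[R(G^{\hat\lambda})]\leq CJ^p\min_{\lambda\in\Lambda}R(G^\lambda)+C\Delta_n.
\]
\end{lemma}

\begin{proof}
Let $\lambda^*$ attain the minimum, and write $G^*=G^{\lambda^*}$. We construct an update which improves any fixed pilot forecast $\tilde G$, and then iterate it.

\medskip
Step 1): the update. Let $K=C_0J$, where $C_0\geq1$ is chosen below. For $\alpha,\alpha'\in\Lambda^{(m_b)}$ and each $x$, let $(v_x,e_x)$ be the first maximizer of $(G^\alpha_x-G^{\alpha'}_x)v-2e$ over $\mathcal V_b(\tilde G_x)$. Let $\mathcal T_b$ be the set of the maps $x\mapsto(v_x,e_x)$ so obtained. Then $\log|\mathcal T_b|\leq2h(m_b)$. Define
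\[
\hat\Gamma_b(\lambda)=\max_{\mathcal T_b}\frac1n\sum_{i=1}^n\big(v_{X_i}(Y_i)-G^\lambda_{X_i}v_{X_i}-e_{X_i}\big),
\]
and let $\hat\lambda$ be a measurable minimizer of the continuous function $\sum_b\hat\Gamma_b$ on $\Lambda$.

The population version of $\hat\Gamma_b$ is
\[
\Gamma_b(\lambda)=\max_{\mathcal T_b}\bbE\big[(F_X-G^\lambda_X)v_X-e_X\big].
\]
Let $Z_b=\sup_\lambda|\hat\Gamma_b(\lambda)-\Gamma_b(\lambda)|$. For each test, the deviation of the empirical mean is affine in $\lambda$, so its absolute value is largest at a vertex of $\Lambda$. Applying (F1) to $M|\mathcal T_b|$ averages and using $\log M\leq h(m_b)$, we get
\begin{equation}\label{eq:dev}
\bbE[Z_b]\leq Ca_b\sqrt{h(m_b)/n}.
\end{equation}

\medskip
Step 2): contraction. Put $\xi=K^{-1}R(\tilde G,G^*)+CK^{p-1}R(G^*)$. Lemma~\ref{lem:tests}~a), with $(\mu,\nu,\nu')=(\tilde G_x,G^*_x,F_x)$, shows that every test in $\mathcal T_b$ satisfies
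\begin{equation}\label{eq:xi}
\bbE\big[|(F_X-G^*_X)v_X|-e_X\big]\leq\xi.
\end{equation}
Hence $\Gamma_b(\lambda^*)\leq\xi$, and the definition of $\hat\lambda$ gives
\begin{equation}\label{eq:basic}
\sum_b\Gamma_b(\hat\lambda)\leq J\xi+2\sum_bZ_b.
\end{equation}

For $\lambda\in\Lambda$, draw $m_b$ indices independently from $\lambda$ and consider their empirical frequencies. By Lemma~\ref{lem:tests}~c) and Fubini's theorem, some realization $\alpha(\lambda)\in\Lambda^{(m_b)}$ satisfies
\[
\bbE\max_{\mathcal V_b(\tilde G_X)}\big|(G^\lambda_X-G^{\alpha(\lambda)}_X)v\big|\leq r_b,\qquad r_b=Cw_b/\sqrt{m_b}.
\]
Fix $\lambda$, and let $(v_x,e_x)$ be the test associated with the pair $(\alpha(\lambda^*),\alpha(\lambda))$. Replacing the two weights by their approximations, and then back, we obtain
\begin{align*}
\bbE\max_{\mathcal V_b(\tilde G_X)}\big((G^*_X-G^\lambda_X)v-2e\big)&\leq\bbE\big[(G^*_X-G^\lambda_X)v_X-2e_X\big]+4r_b\\
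&\leq\xi+\Gamma_b(\lambda)+4r_b,
\end{align*}
where the last line uses \eqref{eq:xi}. Now integrate Lemma~\ref{lem:tests}~b) with $(\mu,\nu,\nu')=(\tilde G_x,G^*_x,G^\lambda_x)$. The resulting inequality holds for every $\lambda$, hence for $\hat\lambda$. Together with \eqref{eq:basic}, it yields
\[
cR(G^{\hat\lambda},G^*)\leq2J\xi+\frac{2^pJ}K\big(R(G^{\hat\lambda},G^*)+R(\tilde G,G^*)\big)+\sum_b(2Z_b+4r_b)+C\epsilon.
\]
Since $J/K=1/C_0$, a large enough $C_0$ and \eqref{eq:dev} give
\begin{equation}\label{eq:contract}
\bbE[R(G^{\hat\lambda},G^*)]\leq\tfrac12R(\tilde G,G^*)+CJ^pR(G^*)+C\Delta_n.
\end{equation}
Steps 1) and 2) are valid for every sample size $n\geq1$.

\medskip
Step 3): iteration. Let $T=\lfloor\log_2(n+1)\rfloor$, and take disjoint batches of sizes $1,2,\ldots,2^{T-1}$ from the sample. Start from the pilot $G^1$. Apply the update to each batch in turn, with the same $j_b$ and $m_b$, and use each output as the next pilot. Conditionally on the earlier batches, \eqref{eq:contract} applies to the batch of size $2^t$ with remainder $\Delta_{2^t}\leq(n/2^t)^{1/2}\Delta_n$. The final output therefore satisfies
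\[
\bbE[R(G^{\hat\lambda},G^*)]\leq2^{-T}d^{p/2}+CJ^pR(G^*)+C\Delta_n\sum_{t=0}^{T-1}2^{-(T-1-t)}(n/2^t)^{1/2}.
\]
The sum is bounded because $n<2^{T+1}$, and $2^{-T}\leq2/n\leq C\Delta_n$. We conclude with $R(G^{\hat\lambda})\leq2^{p-1}(R(G^{\hat\lambda},G^*)+R(G^*))$.
\end{proof}

It remains to choose the blocks and the integers $m_b$. Write $\psi=\psi_{n,M}$, $L=\log(eM/\sqrt n)$ and $L'=\log(eM/n)$. In the four cases of the definition of $\psi$, define real numbers $N_*,m_*,\delta_*$ as follows.
\[
\begin{array}{cl|ccc}
&&N_*&m_*&\delta_*\\\hline
1&M\leq\sqrt n&1&M&(M/n)^{1/2}\\
2&M>\sqrt n,\ d\leq4p&1&(n/L)^{1/2}&(L/n)^{1/4}\\
3&\sqrt n<M\leq n,\ d>4p&M^2/n&M&(M/n)^{1/2}\\
4&M>n,\ d>4p&n/L'&n/L'&1
\end{array}
\]
Let $\bar h(s)=s\log(e(1+M/s))$, which is increasing in $s>0$. In every case, direct substitution gives
\begin{equation}\label{eq:star}
1\leq N_*\leq m_*\leq M,\qquad\psi=N_*^{-p/d}\delta_*,\qquad\bar h(m_*)\asymp n\delta_*^2,\qquad\delta_*^2\leq N_*/m_*.
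\end{equation}
The last relation is an equality in cases 2 to 4. Also, $\psi\geq n^{-1/2}$.

Let $j_*$ be the largest integer with $2^{j_*d}\leq N_*$. Put $\bar j=j_*$ in case 4 and $\bar j=\lceil\log_2n\rceil$ otherwise. Then $j_*\leq\bar j\leq\lceil\log_2n\rceil$ and $2^{-\bar jp}\leq C\psi$.

\begin{lemma}\label{lem:scales}
Let $M>\sqrt n$. There are integers $m(j)\geq1$, $0\leq j\leq\bar j$, such that
\[
\mathcal E_j:=2^{-jp}\Big(\sqrt{\frac{2^{jd}}{m(j)}}+\sqrt{\frac{h(m(j))}n}\Big)\leq C\psi\,2^{-\gamma|j-j_*|}.
\]
Here $\gamma\in[0,p]$ depends only on $p$ and $d$, and $\gamma>0$ if $d\neq4p$.
\end{lemma}

\begin{proof}
Write $t=2^{jd}/N_*\asymp2^{(j-j_*)d}$. In case 2, and for $j\leq j_*$ in cases 3 and 4, take $m(j)=\lceil m_*\sqrt t\,\rceil$. Since $m_*\sqrt t\geq1$, \eqref{eq:count} gives
\[
h(m(j))\leq2\bar h(m_*\sqrt t)\leq2\sqrt t\,\big(1+\log_+(1/t)\big)\bar h(m_*).
\]
By \eqref{eq:star}, $\mathcal E_j\leq C\psi\,t^{1/4-p/d}(1+\log_+(1/t))^{1/2}$. In case 2, we have $t\geq1$ and $1/4-p/d\leq0$, with equality only if $d=4p$. In the other two cases, $t\leq1$ and $1/4-p/d>0$.

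It remains to treat $j>j_*$ in case 3. Take $m(j)=\lceil Mt\rceil$. The second bound in \eqref{eq:count} gives $h(m(j))\leq CM\log(et)$, so that $\mathcal E_j\leq C\psi\,t^{-p/d}(\log(et))^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We apply Lemma~\ref{lem:oracle} with four choices of parameters.

For i), take $J=1$, $j_1=\lceil\log_2n\rceil$ and $m_1=\lceil m_*\rceil$. Since $d<2p$, we have $w_1\leq C$, and \eqref{eq:star} gives $\Delta_n\leq C\psi$.

For iv), take $J=1$, $j_1=\lceil\log_2n\rceil$ and $m_1=n2^{j_1d}$. Then $w_1/\sqrt{m_1}\leq n^{-1/2}$ and $h(m_1)\leq CM\log n$. This proves iv), which implies iii) when $M\leq\sqrt n$.

Assume from now on that $M>\sqrt n$. We may assume $\bar j\geq1$, since otherwise $\psi\geq c$ and any estimator works. Take $j_J=\bar j$ and $m_b=m(j_b)$. Since $w_b\leq a_b2^{j_bd/2}$, \eqref{eq:rem} gives
\begin{equation}\label{eq:blocks}
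\Delta_n\leq C\psi+\sum_{b=1}^J2^{(j_b-j_{b-1})p}\,\mathcal E_{j_b}.
\end{equation}

For iii), use blocks of length $\lceil\eta\log_2n/p\rceil$, the last one possibly shorter. Then $J\leq C/\eta$, and Lemma~\ref{lem:scales} gives $\Delta_n\leq C\eta^{-1}n^\eta\psi$.

For ii), put $\theta=\gamma/(2p)\in(0,1/2]$. Build the endpoints downward from $\bar j$, following an endpoint $j>0$ by $\max\{0,\,j-1-\lfloor\theta|j-j_*|\rfloor\}$. The distance to $j_*$ decreases geometrically until $j_*$ is reached, and then increases geometrically. Hence $J\leq C\log(2+\bar j)\leq C\log\log n$. By \eqref{eq:blocks} and Lemma~\ref{lem:scales},
\[
\Delta_n\leq C\psi+C\psi\sum_{j\geq0}2^{-\gamma|j-j_*|/2}\leq C\psi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:select}]
Repeat the proof of Lemma~\ref{lem:oracle} with $J=1$, $j_1=\lceil\log_2n\rceil$ and $m_1=1$, restricting $\lambda^*$ and $\hat\lambda$ to the set $\Lambda^{(1)}$ of vertices. We can then take $\alpha(\lambda)=\lambda$ and $r_1=0$. The remainder becomes $C(\epsilon+\sqrt{h(1)/n})\leq C\sqrt{\log M/n}$.
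\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}
\begin{proof}[Proof of Theorem~\ref{thm:minimax} (upper bound)]
The minimum in \eqref{eq:oracle} is now zero. For $M>\sqrt n$, the result follows from Theorem~\ref{thm:oracle}~ii) if $d\neq4p$, and from iii) with $\eta=1/\log n$ if $d=4p$.

For $M\leq\sqrt n$, we use a Yatracos estimator. Let $j=\lceil\log_2n\rceil$. For $w\in\mathbb Q^M$, let $A^w$ be the set of pairs $(x,y)$ with $\sum_lw_lG^l_x(Q_j(y))>0$, and let $A^w_x$ be its section at $x$. Let $\hat\lambda$ minimize
\[
\hat\Gamma(\lambda)=\sup_w\frac1n\sum_{i=1}^n(\delta_{Y_i}-G^\lambda_{X_i})(A^w_{X_i}).
\]
If $F=G^{\lambda^*}$, letting $w$ tend to $\lambda^*-\lambda$ shows that the population version of $\hat\Gamma$ is
\[
\Gamma(\lambda)=\frac12\,\bbE\sum_{Q\in\mathcal Q_j}|F_X(Q)-G^\lambda_X(Q)|.
\]
By (F2), the uniform deviation over the sets $A^w$ has expectation at most $C\sqrt{M/n}$. For each $l$, the same bound holds for the functions $x\mapsto G^l_x(A^w_x)$: draw auxiliary responses from $G^l_{X_i}$, then apply (F2) and Jensen's inequality. By the bounded differences inequality, taking the maximum over $l$ adds at most $C\sqrt{\log M/n}$.

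Thus $\bbE\sup_\lambda|\hat\Gamma-\Gamma|\leq C\sqrt{M/n}$. Since $\Gamma(\lambda^*)=0$, we get $\bbE[\Gamma(\hat\lambda)]\leq C\sqrt{M/n}$. Finally, \eqref{eq:dyadic} gives $R(G^\lambda)\leq C/n+C\Gamma(\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax} (lower bound)]
With $N_*,m_*,\delta_*$ as above, set
\[
N=\max\{1,\lfloor N_*/4\rfloor\},\quad\ell=\max\{1,\lfloor m_*/(4N)\rfloor\},\quad m=N\ell,\quad q=\lfloor M/(2m)\rfloor.
\]
Then $N_*/8\leq N\leq N_*$, $m_*/8\leq m\leq m_*$ and $m\leq M/4$, so that $q\geq2$. By \eqref{eq:star},
\begin{equation}\label{eq:low}
m\log q\geq cn\delta_*^2,\qquad\ell\delta_*^2\leq8.
\end{equation}

Choose $2N$ points $y_{i,\pm1}\in\Y$, $1\leq i\leq N$, at mutual distances at least $r=cN^{-1/d}$. Let $X$ be uniform on $[0,1]^k$. The binary digits of its first coordinate provide independent uniform signs $\sigma_{i,a,b}(X)$, for $i\leq N$, $a\leq\ell$ and $b\leq q$. The ensemble consists of the $2N$ constant point forecasts $y_{i,\pm1}$ and the $mq$ point forecasts $x\mapsto y_{i,\sigma_{i,a,b}(x)}$. It has at most $M$ members, and we repeat one of them if needed.

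Let $\tau=c_0\delta_*\sqrt\ell$, where $c_0$ is small enough that $\tau\leq1/2$. For $\theta=(\theta_{i,a})\in\{1,\ldots,q\}^m$, let $F^\theta$ be the pool with weight $(1-\tau)/(2N)$ on each constant member and weight $\tau/m$ on each member $(i,a,\theta_{i,a})$. Then
\[
F^\theta_x(\{y_{i,\pm1}\})=\frac{1\pm\tau S^\theta_i(x)}{2N},\qquad S^\theta_i=\frac1\ell\sum_{a=1}^\ell\sigma_{i,a,\theta_{i,a}}.
\]
Given $\theta$ and $\theta'$, let $s_i\leq\ell$ be the number of indices $a$ with $\theta_{i,a}\neq\theta'_{i,a}$. The variable $\ell(S^\theta_i-S^{\theta'}_i)(X)$ is a sum of $2s_i$ independent signs. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, we get for one observation
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_\theta,P_{\theta'})\leq\frac{2\tau^2}N\sum_i\bbE\big[(S^\theta_i-S^{\theta'}_i)^2\big]\leq\frac{4\tau^2}\ell=4c_0^2\delta_*^2.
\end{equation}
Any coupling moves a mass at least equal to the total variation distance, over a distance at least $r$. Khintchine's inequality and $\sqrt{s_i}\geq s_i/\sqrt\ell$ therefore give
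\begin{equation}\label{eq:sep}
R(F^\theta,F^{\theta'})\geq\frac{r^p\tau}{2N}\sum_i\bbE|S^\theta_i-S^{\theta'}_i|\geq c\,\frac{r^p\tau}{\sqrt\ell}\cdot\frac{\sum_is_i}m.
\end{equation}

A Hamming ball of radius $m/8$ in $\{1,\ldots,q\}^m$ has at most $2^{0.55m}q^{m/8}\leq q^{0.7m}$ points. A maximal set $\Theta$ with mutual Hamming distances larger than $m/8$ thus satisfies $|\Theta|\geq q^{0.3m}>1$. By \eqref{eq:low} and \eqref{eq:KL}, the $n$-sample distributions indexed by $\Theta$ have pairwise divergences at most $\frac12\log|\Theta|$ when $c_0$ is a small enough constant. By \eqref{eq:sep}, distinct elements of $\Theta$ satisfy $R(F^\theta,F^{\theta'})\geq c\,\psi_{n,M}$.

Given an estimator, consider the test that selects the nearest $F^\theta$. By (F3) and the triangle inequality, the maximal risk of the estimator is at least $c\,\psi_{n,M}$.
\end{proof}

\subsection{Proof of Propositions~\ref{prop:algo} and~\ref{prop:score}}
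\begin{proof}[Proof of Proposition~\ref{prop:algo}]
We use the notation of \eqref{eq:algo}, and write $F=G^{\lambda^*}$. Since $\phi_{j,l}\geq0$ and $G\phi_{j,l}\leq1$, we have $\zeta\gamma_{i,l}\geq-1/2$. The update gives, for every $l$,
\[
\frac1M\prod_i(1+\zeta\gamma_{i,l})\leq\prod_i\big(1+\zeta\langle\lambda_i,\gamma_i\rangle\big).
\]
Use $z-z^2\leq\log(1+z)\leq z$ for $z\geq-1/2$, and average over $l$ with the weights $\lambda^*$. This yields
\begin{equation}\label{eq:prod}
\sum_i\langle\lambda^*-\lambda_i,\gamma_i\rangle\leq\frac{\log M}\zeta+\zeta\sum_i\sum_l\lambda^*_l\gamma_{i,l}^2.
\end{equation}

Let $\bbE_i$ denote the expectation given $X_i$ and the earlier observations. With $G=G^{\lambda_i}_{X_i}$, define
\[
D_{i,j}=\sum_{Q\in\mathcal Q_j}\frac{(F_{X_i}(Q)-G(Q))^2}{\sqrt{G(Q)+16\zeta^2}},\qquad D_i=\sum_j\omega_jD_{i,j}.
\]
Then $\bbE_i\langle\lambda^*-\lambda_i,\gamma_i\rangle=D_i$. Moreover, $\gamma_{i,l}^2\leq1+\sum_j\omega_j\phi_{j,l}(Y_i)^2$ and $\sum_l\lambda^*_lG^l_{X_i}(Q)^2\leq F_{X_i}(Q)$. Hence
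\[
\bbE_i\sum_l\lambda^*_l\gamma_{i,l}^2\leq1+\sum_j\omega_j\sum_{Q\in\mathcal Q_j}\frac{F_{X_i}(Q)^2}{G(Q)+16\zeta^2}\leq3+\frac{D_i}{2\zeta},
\]
where we used $F^2\leq2G^2+2(F-G)^2$. Taking expectations in \eqref{eq:prod} gives $n^{-1}\sum_i\bbE[D_i]\leq8\zeta$.

For $j\leq\bar j$, we have $\sum_{Q\in\mathcal Q_j}\sqrt{G(Q)+16\zeta^2}\leq2^{jd/2}+4\zeta2^{jd}\leq5\cdot2^{jd/2}$. Put $\Omega=\sum_{j\leq\bar j}2^{j(d/4-p)}$. By \eqref{eq:dyadic} and the Cauchy--Schwarz inequality,
\[
\W_p^p(G,F_{X_i})\leq C2^{-\bar jp}+C\sum_{j\leq\bar j}2^{j(d/4-p)}\sqrt{D_{i,j}}\leq C\zeta^{2p/d}+C\Omega\sqrt{D_i}.
\]
By convexity, $\bbE[R(G^{\bar\lambda})]\leq C\zeta^{2p/d}+C\Omega\sqrt\zeta$. The result follows since $\Omega\leq C$ if $d<4p$, and $\Omega\leq C\zeta^{2p/d-1/2}$ if $d>4p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:score}]
Let $\nu_q=(1-q)\delta_0+q\delta_{e_1}$, so that $\W_p^p(\nu_q,\nu_f)=|q-f|$. Let $D(q,f)$ be the expected score of $\nu_q$ minus that of $\nu_f$ when $Y\sim\nu_f$. If $D(q,f)\leq0$ for some $q\neq f$, take $G^1=\nu_q$ and $G^2=F=\nu_f$.

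Otherwise, put $b(q)=S(\nu_q,e_1)-S(\nu_q,0)$ and $\beta=b(0)-b(1)$. We have
\[
D(q,f)+D(f,q)=(f-q)(b(q)-b(f)),
\]
and in particular $\beta>0$. Summing this identity over consecutive multiples of $1/m$, we find $q$ and $f$ with $|q-f|=1/m$ and $D(q,f)\leq\beta/m^2$.

For $m$ large, let $X$ take two values with probabilities $1-\rho$ and $\rho$, where $\rho=2\beta/(m^2D(1,0))$. On these two values, set $F=(\nu_f,\nu_0)$, $G^1=(\nu_q,\nu_0)$ and $G^2=(\nu_f,\nu_1)$. Then $G^1$ has the smaller expected score, while $R(G^1)/R(G^2)=(1-\rho)/(m\rho)$ tends to infinity with $m$.
\end{proof}

\end{document}
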